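# The cost of splitting in nonlinear minmax location problems with perturbed minimal time functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many proximal operations are needed to solve a convex minmax location problem with $n$ perturbed minimal time functions when each gauge, perturbation function and target set can be accessed only separately. We assume that the gauges and the outer cost functions are 1-Lipschitz, that some optimal location has norm at most $R$, and that the corresponding optimal decompositions lie within distance $D$ of known points. For accuracy $\varepsilon\le R/40$, in Euclidean spaces of sufficiently high dimension, the answer is
$$n(R/\varepsilon)^{2/3}+\sqrt n\,R/\varepsilon+nD/\varepsilon$$
for randomized methods and $n(R+D)/\varepsilon$ for deterministic ones. The cost of splitting is therefore additive, and it has the order of one evaluation of the objective function. The upper bounds hold in every dimension and come from a new primal–dual method. The deterministic bound extends to multifacility problems, independently of the number of facilities.

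**Keywords** Gauge function · Minimal time function · Sylvester problem · Minkowski sum · Multifacility location · Proximal splitting · Oracle complexity

## 1 Preliminaries

This paper concerns the complexity of the nonlinear minmax location problems introduced by Grad and Wilfer [11]. These generalize the Sylvester problem by measuring the distance to each target with an infimal convolution of a gauge, a perturbation function and an indicator function. The proximal operator of the convolution is usually unavailable even when those of its three terms are explicit. This happens already for the distance to a Minkowski sum of two simple sets.

For this reason the terms are separated in [11]. A parallel splitting method is applied there to primal and dual formulations, compared numerically with earlier methods [2, 13], and proposed for large data sets in high dimensions. No complexity estimate is given. We ask how fast any method that handles the terms separately can be.

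Suppose that the gauges and the outer costs are 1-Lipschitz, that $R$ bounds the norm of an optimal location, and that $D$ bounds the uncertainty in the optimal decomposition for each target. For bounded targets and perturbation domains, one can take $D$ of the order of their largest diameter. We show that
$$\widetilde O\Big(n\Big(\frac R\varepsilon\Big)^{2/3}+\sqrt n\,\frac R\varepsilon+n\,\frac D\varepsilon\Big)\qquad\text{and}\qquad \widetilde O\Big(n\,\frac{R+D}\varepsilon\Big) \tag{1}$$
proximal operations suffice for accuracy $\varepsilon\le R$, with and without randomization, respectively (Theorem 3.3). Here $\widetilde O$ hides the square of a logarithm. For $\varepsilon\le R/40$ and polynomially large dimension, both bounds are optimal apart from this factor (Theorem 4.1). The lower bounds apply to all methods that use these operations, whether primal or dual. Only the operations on the data are counted.

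The first two terms in (1) form the bound of Carmon, Jambulapati, Jin and Sidford [7] for functions that are accessible as a whole. Evaluating the convolutions in an inner loop *multiplies* that bound by about $1+D/\varepsilon$. Alternatively, one can optimize over all auxiliary variables at once, as full splitting methods do [4, 10, 11]. Their joint norm can reach $\sqrt nD$, so smoothing and acceleration as in [2] give $\widetilde O(n(R+\sqrt nD)/\varepsilon)$. For $D=R=1$ these two approaches need $n\varepsilon^{-5/3}+\sqrt n\,\varepsilon^{-2}$ and $n^{3/2}/\varepsilon$ operations, up to logarithms, whereas (1) gives $n/\varepsilon$. The method of Zheng and Tan [16] for smallest intersecting balls uses linear optimization over the targets and has an $\varepsilon^{-2}$ rate. To our knowledge, neither bound in (1) was known for the split problem.

Section 2 describes the problem and a smooth reformulation. Section 3 develops the method for general minmax problems with local variables and applies it to two location problems. Section 4 contains the lower bounds.

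All spaces are finite-dimensional and Euclidean. For a nonempty closed convex set $Q$, we write $P_Q$, $d_Q$ and $\delta_Q$ for the projection, the distance function and the indicator function. The *gauge* of a set $C$ is $\gamma_C(x)=\inf\{\lambda>0:x\in\lambda C\}$. For a proper, convex and lower semicontinuous function $g$ and $\mu>0$, the *Moreau envelope* is
$$g^\mu(x)=\min_z\Big\{g(z)+\frac1{2\mu}\|x-z\|^2\Big\},$$
and the minimizer is $\operatorname{prox}_{\mu g}(x)$. The envelope is convex, and its gradient $(x-\operatorname{prox}_{\mu g}(x))/\mu$ is $(1/\mu)$-Lipschitz [3]. If $g$ is 1-Lipschitz, then so is $g^\mu$, and $g-\mu/2\le g^\mu\le g$. The value and gradient of $d_Q^\mu$ at $x$ are determined by $P_Q(x)$.

We denote the probability simplex in $\mathbb R^n$ by $\Sigma_n$. For $q,q'\in\Sigma_n$ with $q'$ positive, let $\mathrm{KL}(q,q')=\sum_iq_i\ln(q_i/q_i')$. We use the standard relations
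$$\mathrm{KL}(q,q')\ge\sum_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2,\qquad \max_{q\in\Sigma_n}\{\langle\theta,q\rangle-\mathrm{KL}(q,q')\}=\ln\sum_iq_i'e^{\theta_i}. \tag{2}$$

## 2 Nonlinear minmax location problems with split data

### 2.1 The problem and the oracle

Let $n\ge2$. The *extended perturbed minimal time functions* of [11] are
$$\mathcal T_i(x)=\inf_{y\in\mathbb R^d,\ z\in\Omega_i}\{\gamma_{C_i}(x-y-z)+f_i(y)\},\qquad i=1,\dots,n,$$
and the location problem is
$$(P)\qquad \inf_{x\in S}F(x),\qquad F(x)=\max_{1\le i\le n}h_i(\mathcal T_i(x)).$$
Set-up costs are included in the functions $h_i$. We make two assumptions.

- **(A1)** The sets $S$ and $\Omega_i$ are nonempty, closed and convex. Each $C_i$ is closed and convex and contains the unit ball. Each $f_i$ is proper, convex and lower semicontinuous. Each $h_i:\mathbb R\to\mathbb R$ is convex, nondecreasing and 1-Lipschitz.
- **(A2)** There is an optimal solution $\bar x$ with $\|\bar x\|\le R$. For each $i$, the infimum defining $\mathcal T_i(\bar x)$ is attained at some $(\bar y_i,\bar z_i)$ such that $\bar\omega_i=(\bar y_i,f_i(\bar y_i),\bar z_i)$ lies within distance $D$ of a given point $\omega_i^0\in\mathbb R^{2d+1}$.

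The functions $\gamma_{C_i}$, $\mathcal T_i$ and $F$ are then finite and 1-Lipschitz. We write $v(P)$ for the optimal value. An *$\varepsilon$-solution* is a point $x\in S$ with $F(x)\le v(P)+\varepsilon$.

An algorithm knows $S$, $h_i$, $\omega_i^0$, $R$, $D$ and $\varepsilon$, and obtains the other data through *calls*. A call names an index $i$ and one of the functions $\gamma_{C_i}$, $f_i$, $\delta_{\Omega_i}$. It requests one of the following:

- a proximal point of that function, for any argument and parameter, together with the function value there;
- the projection of any point onto the epigraph of that function.

All other computations are exact and are not counted.

**Remark 2.1** Suppose that $\gamma_{C_i}$ is $\kappa_i$-Lipschitz and $h_i$ is $(\kappa/\kappa_i)$-Lipschitz. Rescaling then gives (A1), with $\varepsilon/\kappa$ in place of $\varepsilon$. Lipschitz continuity of $h_i$ and the Euclidean setting are restrictions compared with the duality theory of [11].

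**Remark 2.2** If $\Omega_i$ and $\operatorname{dom}f_i$ have diameter at most $\Delta>0$, then three calls produce a point $\omega_i^0$ that works with $D=\sqrt3\Delta$. Two calls give points of $\Omega_i$ and $\operatorname{dom}f_i$. A proximal step with parameter $\Delta$ from the latter gives $y_i^0$ with $f_i(y_i^0)\le\inf f_i+\Delta/2$. Moreover, $f_i(\bar y_i)\le\inf f_i+\Delta$, because the gauge is 1-Lipschitz.

### 2.2 A smooth reformulation

Put $E_i=\operatorname{epi}f_i\times\Omega_i$ and $\mu=\varepsilon/5$. For $\omega=(y,t,z)\in\mathbb R^{2d+1}$ define
$$\Phi_i(x,\omega)=h_i^\mu\big(\gamma_{C_i}^\mu(x-y-z)+t+2d_{E_i}^\mu(\omega)\big)+d_S^\mu(x).$$

**Lemma 2.1** *The function $\Phi_i$ is convex and 5-Lipschitz, and its gradient is $(110/\varepsilon)$-Lipschitz. Three calls give its value and gradient. For all $x$ and $\omega$,*
$$\Phi_i(x,\omega)\ge h_i(\mathcal T_i(x))+d_S(x)-\varepsilon/2. \tag{3}$$
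*If $x\in S$ and $(y,z)$ attains the infimum defining $\mathcal T_i(x)$, then $\Phi_i(x,(y,f_i(y),z))\le h_i(\mathcal T_i(x))$.*

*Proof* The argument of $h_i^\mu$ is convex and 4-Lipschitz in $(x,\omega)$, with a $(5/\mu)$-Lipschitz gradient. Since $h_i^\mu$ is convex, nondecreasing and 1-Lipschitz, $\Phi_i$ is convex and 5-Lipschitz. Its gradient has Lipschitz constant at most $(16+5+1)/\mu$. The three calls are a proximal step for the gauge and projections onto $\operatorname{epi}f_i$ and $\Omega_i$.

The function $\omega\mapsto\gamma_{C_i}(x-y-z)+t$ is $\sqrt3$-Lipschitz and is at least $\mathcal T_i(x)$ on $E_i$. Hence
$$\gamma_{C_i}(x-y-z)+t+2d_{E_i}(\omega)\ge\mathcal T_i(x),$$
with equality at an optimal decomposition. Passing to the four envelopes lowers the resulting value by an amount between $0$ and $5\mu/2$. Both inequalities follow. □

## 3 Complexity results

### 3.1 Minmax problems with local variables

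Let $X$ and $W$ be Euclidean spaces, and let $Y\subset W$ be compact and convex with $0\in Y$. Let $B_1,\dots,B_n$ be known linear maps such that
$$\|B_iy\|\le D\qquad\text{for all }y\in Y\text{ and all }i.$$
The diameter of $Y$ will play no role. We consider
$$\inf_{x\in X,\ y\in Y}\varphi(x,y),\qquad \varphi(x,y)=\max_{1\le i\le n}\varphi_i(x,B_iy).$$
Throughout this subsection, $0<\varepsilon\le R$, and each $\varphi_i$ is convex and 1-Lipschitz on its whole space, with a $(1/\varepsilon)$-Lipschitz gradient. An *evaluation* returns the value and gradient of one $\varphi_i$ at one point.

Fix $\rho\ge\max\{42D,(R^2\varepsilon)^{1/3}\}$ and put
$$\Lambda=\ln n+2,\qquad \bar A=\Lambda/\varepsilon,\qquad M=4\bar A\rho,\qquad c=20/\rho^2.$$
Then
$$\rho\ge\varepsilon,\qquad \frac1\rho\le\bar A,\qquad \frac1M\le\frac{\rho^2}{4R^2},\qquad cD^2\le\frac1{12}. \tag{4}$$
For $s\in\mathbb R^n$ and $w\in W$, define on $\Sigma_n\times Y$
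$$J_{s,w}(q,u)=\langle s,q\rangle+\langle w,u\rangle-\sum_iq_i\ln q_i-\frac c2\sum_iq_i\|B_iu\|^2,$$
and let $H(s,w)=\max J_{s,w}$. The function $H$ is convex, being a maximum of affine functions.

We call $(q^0,u^0)$ *stationary* for $(s,w)$ if $q_i^0$ is proportional to $\exp(s_i-\frac c2\|B_iu^0\|^2)$ and $u^0$ maximizes $J_{s,w}(q^0,\cdot)$ over $Y$. Every maximizer of $J_{s,w}$ is stationary, since it is a maximizer in each variable separately.

**Lemma 3.1** *If $(q^0,u^0)$ is stationary for $(s,w)$, then for all $(q,u)\in\Sigma_n\times Y$,*
$$J_{s,w}(q,u)\le J_{s,w}(q^0,u^0)-\frac12\mathrm{KL}(q,q^0)-\frac c4\sum_iq_i\|B_i(u-u^0)\|^2.$$

*Proof* Write $\Delta_i=B_i(u-u^0)$. By stationarity, the derivative of $J_{s,w}$ at $(q^0,u^0)$ in the direction $(q-q^0,u-u^0)$ is nonpositive. Expanding around this point gives
$$J_{s,w}(q^0,u^0)-J_{s,w}(q,u)\ge\mathrm{KL}(q,q^0)+\frac c2\sum_iq_i\|\Delta_i\|^2+c\sum_i(q_i-q_i^0)\langle B_iu^0,\Delta_i\rangle.$$
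Let $t_i=|\sqrt{q_i}-\sqrt{q_i^0}|$. Since $|q_i-q_i^0|\le2\sqrt{q_i}\,t_i+t_i^2$ and $\|\Delta_i\|\le2D$,
$$|q_i-q_i^0|\,|\langle B_iu^0,\Delta_i\rangle|\le2Dt_i\sqrt{q_i}\|\Delta_i\|+2D^2t_i^2\le\tfrac14q_i\|\Delta_i\|^2+6D^2t_i^2.$$
The claim follows from (2) and $6cD^2\le1/2$. □

The method below stores a weight $A$, a primal point $(x,y)$, upper estimates $s\in\mathbb R^n$, and the coefficients $p\in X$, $w\in W$, $b\in\mathbb R$ of an affine lower bound.

**Algorithm** Set all stored quantities to zero. Repeat the following steps while $A<\bar A$, and then return $(x,y)$.

1. Take a maximizer $(q^0,u^0)$ of $J_{s,w}$. Let $a>0$ solve $2\bar A\rho^2a^2=A+a$. Put $A'=A+a$ and $\tilde y=(Ay+au^0)/A'$.

2. For $\xi\in X$ define
$$\psi_i(\xi)=A'\varphi_i\Big(\frac{Ax+a\xi}{A'},B_i\tilde y\Big).$$
Let $q(\xi)\in\Sigma_n$ have entries proportional to $\exp(\psi_i(\xi)-\frac c2\|B_iu^0\|^2)$, and put
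$$G(\xi)=\sum_iq_i(\xi)\nabla\psi_i(\xi),\qquad \chi_\xi(\alpha)=\alpha\langle G(\xi),\xi-p\rangle+\frac{\alpha^2R^2}2\|G(\xi)\|^2.$$
Find $\xi$ and $\alpha\in(0,1]$ such that either $\alpha=1$ and $\chi_\xi(1)\le1/M$ (a *full step*), or $\chi_\xi(\alpha)\le-\rho^2/(4R^2)$ (a *short step*).

3. Put $q=q(\xi)$ and $x'=(Ax+a\xi)/A'$. Let $\ell_i$ be the affine function on $X\times W$ tangent to $\varphi_i(\cdot,B_i\cdot)$ at $(x',\tilde y)$. Let $g_i$ be the gradient of $\varphi_i$ in its second argument at $(x',B_i\tilde y)$. Set
$$p'=p-R^2G(\xi),\qquad w'=w-a\sum_iq_iB_i^\top g_i,\qquad b'=b+a\sum_iq_i\ell_i(0,0).$$

4. Let $u$ maximize $\langle w',u\rangle-\frac c2\sum_iq_i\|B_iu\|^2$ over $Y$. With $\Delta_i=B_i(u-u^0)$, set
$$y'=\frac{Ay+au}{A'},\qquad s_i'=\psi_i(\xi)+a\langle g_i,\Delta_i\rangle+\frac{\|\Delta_i\|^2}{2\rho^2}.$$

5. Replace $(A,Ax,Ay,s,p,w,b)$ by
$$(1-\alpha)(A,Ax,Ay,s,p,w,b)+\alpha(A',A'x',A'y',s',p',w',b').$$

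Since $A+1/\rho\le2\bar A$, the number $a$ in Step 1 satisfies
$$a\le\frac1\rho,\qquad \frac{a^2}{\varepsilon A'}=\frac1{2\Lambda\rho^2}\le\frac1{\rho^2}. \tag{5}$$
In particular, $A\le2\bar A$ at all times. We measure progress by the regularized duality gap
$$\Pi=H(s,w)+\frac{\|p\|^2}{2R^2}-b.$$

**Lemma 3.2** *The stored quantities always satisfy*
$$A\varphi_i(x,B_iy)\le s_i\quad\text{for all }i, \tag{6}$$
$$b-\frac{\langle p,\hat x\rangle}{R^2}-\langle w,\hat y\rangle\le A\varphi(\hat x,\hat y)\quad\text{for all }(\hat x,\hat y)\in X\times Y. \tag{7}$$
*After an iteration, the value of $\Pi$ is at most its previous value plus $\chi_\xi(\alpha)$.*

*Proof* Both inequalities hold initially. The primed quantities satisfy (6) by smoothness and (5), since $B_i(y'-\tilde y)=a\Delta_i/A'$. They satisfy (7) because its left-hand side changes by $a\sum_iq_i\ell_i(\hat x,\hat y)\le a\varphi(\hat x,\hat y)$. Step 5 preserves (6) by convexity and (7) by linearity.

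We next prove that
$$H(s',w')-b'\le H(s,w)-b+\langle G(\xi),\xi\rangle. \tag{8}$$
Put $V=\rho^{-2}\sum_iq_i\|\Delta_i\|^2$. Convexity and (6) give
$$\psi_i(\xi)=A\ell_i(x,y)+a\ell_i(\xi,u^0)\le s_i+a\ell_i(\xi,u^0).$$
Thus $s_i'\le s_i+a\ell_i(\xi,u)+\|\Delta_i\|^2/(2\rho^2)$. By the definitions in Step 3,
$$a\sum_iq_i\ell_i(\xi,u)+\langle w'-w,u\rangle=a\sum_iq_i\ell_i(\xi,0)=b'-b+\langle G(\xi),\xi\rangle.$$
Lemma 3.1 gives $J_{s,w}(q,u)\le H(s,w)-5V$. Together these relations yield
$$J_{s',w'}(q,u)\le H(s,w)-\tfrac92V+b'-b+\langle G(\xi),\xi\rangle. \tag{9}$$

It remains to compare the left-hand side with $H(s',w')$. The pair $(q,u)$ is stationary for $(s'',w')$, where
$$s_i''=\psi_i(\xi)+\tfrac c2\big(\|B_iu\|^2-\|B_iu^0\|^2\big).$$
By (5), $\|g_i\|\le1$ and $\|\Delta_i\|\le2D\le\rho/21$, the vector $\theta=s'-s''$ satisfies
$$|\theta_i|\le\Big(\frac1\rho+\frac D{\rho^2}+cD\Big)\|\Delta_i\|\le\frac3{2\rho}\|\Delta_i\|\le\frac12.$$
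Apply Lemma 3.1 at $(q,u)$, then (2), and then the inequality $e^t\le1+t+t^2$ for $|t|\le1$:
$$\begin{aligned}H(s',w')-J_{s',w'}(q,u)&\le\max_{\hat q\in\Sigma_n}\big\{\langle\theta,\hat q-q\rangle-\tfrac12\mathrm{KL}(\hat q,q)\big\}\\&=\tfrac12\ln\sum_iq_ie^{2\theta_i}-\langle\theta,q\rangle\le2\sum_iq_i\theta_i^2\le\tfrac92V.\end{aligned}$$
Adding this to (9) proves (8).

By (8) and the convexity of $H$, the change of $H(s,w)-b$ in Step 5 is at most $\alpha\langle G(\xi),\xi\rangle$. The change of $\|p\|^2/(2R^2)$ equals $-\alpha\langle G(\xi),p\rangle+\alpha^2R^2\|G(\xi)\|^2/2$. The sum of these two expressions is $\chi_\xi(\alpha)$. □

To carry out Step 2 we use the following published result.

**Theorem 3.1** (cf. [1, Theorem 2.1]) *Let $\Gamma$ be the sum of a proper, lower semicontinuous, $\sigma$-strongly convex function with known proximal operator and the average of $k$ convex functions with $\beta$-Lipschitz gradients. Given $\xi_0$ with $\Gamma(\xi_0)-\min\Gamma\le1$ and $\zeta\in(0,1/2]$, a randomized method finds $\xi$ with $\mathbb E\,\Gamma(\xi)-\min\Gamma\le\zeta$, using $O((k+\sqrt{k\beta/\sigma})\log(1/\zeta))$ individual gradients.*

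**Lemma 3.3** *Step 2 can be carried out with an expected number of $O((n+\sqrt n\,R/\rho)\log(MR/\varepsilon))$ evaluations. If $\rho\ge R$, it can be carried out deterministically with $O(n\log(MR/\varepsilon))$ evaluations.*

*Proof* By (5), each $\psi_i$ is convex and $(1/\rho)$-Lipschitz, with a $(1/\rho^2)$-Lipschitz gradient. Let $\mathcal E(t)=e^t$ for $t\le1$ and $\mathcal E(t)=et$ for $t>1$. With $U=\{\xi:\|\xi-p\|\le\rho\}$, let $\xi^*$ minimize
$$\Gamma(\xi)=\sum_iq_i(p)\,\mathcal E\big(\psi_i(\xi)-\psi_i(p)\big)+\frac{\|\xi-p\|^2}{4R^2}+\delta_U(\xi).$$
On $U$, the gradient of the sum equals $Z(\xi)G(\xi)$, where $Z(\xi)\in[1/e,e]$ is the value of the sum. The optimality condition therefore reads $G(\xi^*)=-\kappa(\xi^*-p)/R^2$ for some $\kappa>0$. If $\xi^*$ is interior to $U$, we can take $\kappa=1/(2Z(\xi^*))<2$. In either case,
$$\chi_{\xi^*}(\alpha)=\frac{\|\xi^*-p\|^2}{R^2}\Big(\frac{\alpha^2\kappa^2}2-\alpha\kappa\Big).$$
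If $\kappa\le2$, then $\chi_{\xi^*}(1)\le0$. Otherwise $\|\xi^*-p\|=\rho$ and $\chi_{\xi^*}(1/\kappa)=-\rho^2/(2R^2)$.

We have $\|G\|\le1/\rho$. The map $G$ is $(2/\rho^2)$-Lipschitz, since almost everywhere its derivative is the $q(\xi)$-average of the matrices $\nabla^2\psi_i$ plus the covariance of the vectors $\nabla\psi_i$. For $\alpha\in[0,1]$, the function $\xi\mapsto\chi_\xi(\alpha)$ is thus Lipschitz on $U$ with constant
$$3/\rho+2R^2/\rho^3\le5/\varepsilon.$$
By (4), every $\xi\in U$ within distance $r=\varepsilon/(5M)$ of $\xi^*$ admits a full or a short step. Whether a given $\xi$ does so can be checked with $n$ evaluations.

Split the $i$-th term of the sum into $\lceil nq_i(p)\rceil$ equal parts. The sum becomes an average of at most $2n$ convex functions with $(4e/\rho^2)$-Lipschitz gradients. The rest of $\Gamma$ is $1/(2R^2)$-strongly convex, and $0\le\min\Gamma\le\Gamma(p)=1$. Apply Theorem 3.1 with $\zeta=r^2/(8R^2)$. By strong convexity and Markov's inequality, its output is within distance $r$ of $\xi^*$ with probability at least $1/2$. Repeating until the check succeeds proves the first claim.

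If $\rho\ge R$, the condition number of $\Gamma$ is bounded by an absolute constant, and $\|p-\xi^*\|\le2R$. The proximal gradient method then reaches distance $r$ in $O(\log(R/r))$ iterations of $n$ evaluations each. □

From now on, $\mathcal L=\ln^2(2n(R+D)/\varepsilon)$.

**Theorem 3.2** *Under the assumptions of this subsection, let $(\bar x,\bar y)\in X\times Y$ satisfy $\|\bar x\|\le R$ and $\varphi(\bar x,\bar y)\le\inf_{X\times Y}\varphi+\varepsilon$. Then the algorithm stops after at most $4M$ iterations, and its output satisfies $\varphi(x,y)\le\varphi(\bar x,\bar y)+\varepsilon$.*

*(a) For $\rho=\max\{42D,(R^2\varepsilon)^{1/3}\}$, the randomized version uses an expected number of $O\big((n(R/\varepsilon)^{2/3}+\sqrt nR/\varepsilon+nD/\varepsilon)\mathcal L\big)$ evaluations.*

*(b) For $\rho=\max\{42D,R\}$, the deterministic version uses $O(n(R+D)\mathcal L/\varepsilon)$ evaluations.*

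*Proof* Evaluating $J_{s,w}$ at the vertices of $\Sigma_n$ with $u=\bar y$ gives
$$H(s,w)\ge\max_is_i+\langle w,\bar y\rangle-\tfrac12.$$
Also $\|p\|^2/(2R^2)\ge\langle p,\bar x\rangle/R^2-\frac12$. With (6) and (7), we obtain at all times
$$\Pi+1\ge A\big(\varphi(x,y)-\varphi(\bar x,\bar y)\big)\ge-A\varepsilon\ge-2\Lambda. \tag{10}$$

The weight $A$ never decreases. A full step increases $\sqrt A$ by at least $a/(2\sqrt{A'})=1/(2\rho\sqrt{2\bar A})$. There are therefore at most $\lceil2\sqrt2\bar A\rho\rceil\le M$ full steps.

Initially $\Pi=\ln n$. If $k$ short steps have been made, Lemma 3.2 gives
$$\Pi+1\le\Lambda-\frac{k\rho^2}{4R^2}. \tag{11}$$
Comparison with (10) shows that $k\le12\Lambda R^2/\rho^2\le12\Lambda\rho/\varepsilon=3M$. At termination $A\ge\bar A$, so (10) and (11) yield $\varphi(x,y)-\varphi(\bar x,\bar y)\le\Lambda/\bar A=\varepsilon$.

The evaluations needed in Steps 3 and 4 are those of the last check in Step 2. Multiplying the bounds of Lemma 3.3 by $4M=16\Lambda\rho/\varepsilon$ proves (a) and (b). □

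**Remark 3.1** The regularizer in $J_{s,w}$ is a block version of the area-convex regularizer that Sherman [14] introduced for bilinear problems; see also [9, 12]. Acceleration by minimization over small balls comes from [6]. The use of an exponentiated softmax with variance reduction in Lemma 3.3 follows [7], and our short steps are a form of the momentum damping in [5, 8].

The new step is Lemma 3.2. It allows nonlinear functions, arbitrarily large changes of the weights $q$, and partial steps, while updating the local variables only once per iteration. This is why the costs in (1) add.

### 3.2 Special case I: one facility

**Theorem 3.3** (Upper bounds) *Assume (A1), (A2) and $0<\varepsilon\le R$.*

*(a) There is a randomized algorithm whose output is always an $\varepsilon$-solution of $(P)$ and whose expected number of calls is*
$$O\Big(\Big(n\Big(\frac R\varepsilon\Big)^{2/3}+\sqrt n\,\frac R\varepsilon+n\,\frac D\varepsilon\Big)\mathcal L\Big).$$

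*(b) There is a deterministic algorithm that finds an $\varepsilon$-solution with $O(n(R+D)\mathcal L/\varepsilon)$ calls.*

*The implied constants are absolute.*

*Proof* Let $X=\mathbb R^d$. Let $Y$ be the product of $n$ balls of radius $D$ about the origin of $\mathbb R^{2d+1}$, and let $B_i$ select the $i$-th block. By Lemma 2.1, the functions
$$\varphi_i(x,\omega)=\tfrac18\Phi_i(x,\omega_i^0+\omega)$$
satisfy the assumptions of Section 3.1 with accuracy $\varepsilon/16$, and an evaluation costs three calls. Since $F$ is 1-Lipschitz, (3) gives
$$8\varphi(x,y)\ge F(x)+d_S(x)-\varepsilon/2\ge F(P_S(x))-\varepsilon/2\ge v(P)-\varepsilon/2.$$
The point $\bar y=(\bar\omega_i-\omega_i^0)_{i=1}^n$ belongs to $Y$ and satisfies $8\varphi(\bar x,\bar y)\le v(P)$. Theorem 3.2 therefore applies and returns $(x,y)$ with $8\varphi(x,y)\le v(P)+\varepsilon/2$. Hence $P_S(x)$ is an $\varepsilon$-solution. □

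**Remark 3.2** In this case Step 4 consists of $n$ projections onto balls. Step 1 reduces to a separable concave problem on $\Sigma_n$ that depends on $w$ only through the norms of its blocks. No linear systems have to be solved.

### 3.3 Special case II: several facilities

Let $S_1,\dots,S_m\subset\mathbb R^d$ be known closed convex sets containing the origin. Fix indices $j_i,k_i\in\{0,\dots,m\}$, put $x_0=0$, and consider
$$(P_m)\qquad \inf_{x_j\in S_j,\ j=1,\dots,m}\ \max_{1\le i\le n}h_i\big(\mathcal T_i(x_{j_i}-x_{k_i})\big).$$
This model includes the times between facilities as well as those between facilities and targets.

**Corollary 3.1** *Assume (A1) and $0<\varepsilon\le R$. Suppose that $(P_m)$ has an optimal solution with $\|\bar x_j\|\le R$ for all $j$, and that the condition on decompositions in (A2) holds at the points $\bar x_{j_i}-\bar x_{k_i}$. Then $(P_m)$ can be solved deterministically to accuracy $\varepsilon$ with $O(n(R+D)\mathcal L/\varepsilon)$ calls, independently of $m$.*

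*Proof* Define $\Phi_i$ with $S=\mathbb R^d$ and take $X=\{0\}$. Let $Y$ consist of the tuples $(x_1,\dots,x_m,\omega_1,\dots,\omega_n)$ with $x_j\in S_j$, $\|x_j\|\le R$ and $\|\omega_i\|\le D$. Let $B_i$ send such a tuple to $(x_{j_i}-x_{k_i},\omega_i)$, which has norm at most $2R+D$. The preceding proof now applies, using Theorem 3.2(b) with $2R+D$ in place of $D$. □

## 4 Lower bounds

The constructions in this section use hidden chains of constraints. The distribution of a chain among several functions follows Woodworth and Srebro [15], and the random placement of its links follows [7]. We adapt these ideas to gauges and Minkowski sums.

Fix a unit vector $e_0$ and a closed ball $\mathbb B\subset e_0^\perp$ of radius $\beta$ about the origin. A *chain* of length $k$ and height $\tau>0$ is given by orthonormal vectors $e_1,\dots,e_k\in e_0^\perp$. Put
$$x_{(0)}=\tau,\qquad x_{(j)}=\langle e_j,x\rangle\ \ (1\le j\le k),\qquad x_{(k+1)}=0,\qquad \eta=\frac\tau{2(k+1)}.$$
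For $1\le j\le k+1$, *link $j$* is the constraint
$$\nu_j(x):=x_{(j-1)}-x_{(j)}-\eta\le0.$$
The point $\tau\sum_je_j$ has norm $\tau\sqrt k$ and satisfies links $1,\dots,k$. We call link $k+1$ the *closing link*. It is used only where stated.

Each hidden set $Q$ will be the intersection of $\mathbb B$ with some links of one chain, no two of them consecutive. Every call involving hidden data will reduce to a projection onto $Q$, $-Q$, or the closed convex cone
$$K(Q)=\{t(Re_0+z):t\ge0,\ z\in Q\}.$$
The result has the form $z$, $-z$ or $t(Re_0+z)$ with $z\in Q$, and we call $z$ its *witness*. No witness is needed when $t=0$. If a projection computed for a larger set $\widetilde Q\supset Q$ has its witness in $Q$, then it is also the correct projection for $Q$.

For the randomized bounds, take $m$ chains whose $mk$ vectors form a uniformly random orthonormal system in $e_0^\perp$. Allocate the links to the sets independently of these vectors. The *simulated run* of an algorithm keeps a counter $l$ for each chain, initially zero. On a call to $Q$, it first increases the counter of the corresponding chain by one if link $l+1$ is allocated to $Q$. It then answers using only those links of $Q$ whose indices do not exceed the counter. The vectors $e_j$ with $j\le l$ are called *revealed*.

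**Lemma 4.1** *Suppose that an algorithm makes at most $N$ calls and that*
$$d-1-mk\ge400(N+1)mk\beta^2/\eta^2.$$
*Then, with probability at least $0.99$, the following both hold: the real and simulated runs coincide, and an output $\hat x$ lying in $\mathbb B$ satisfies $|\langle e_j,\hat x\rangle|\le\eta/2$ for every unrevealed vector $e_j$.*

*Proof* At each stage, the simulated run depends only on the random seed, the allocation and the revealed vectors. The same is true of the choice of the next vector to reveal. By induction, given these data, the unrevealed vectors form a uniformly random orthonormal system orthogonal to $e_0$ and to the revealed ones.

For a witness or output $z\in\mathbb B$ and a vector $e_j$ unrevealed at that time, Chebyshev's inequality thus gives
$$\Pr\big(|\langle e_j,z\rangle|>\eta/2\big)\le\frac{4\beta^2}{\eta^2(d-1-mk)}.$$
With probability at least $0.99$, none of these at most $(N+1)mk$ events occurs.

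After the counter has been updated, link $l+1$ is not allocated to the called set, since no set has consecutive links. Every omitted link therefore has index at least $l+2$ and involves only unrevealed vectors. The witness satisfies all these links, so the simulated answer is correct. □

**Theorem 4.1** (Lower bounds) *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $R\ge40\varepsilon>0$ and $D\ge0$, and let $d$ exceed a suitable polynomial in $n$, $R/\varepsilon$ and $D/\varepsilon$. Suppose that, on every instance satisfying (A1) and (A2), an algorithm makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $2/3$. Then*
$$N\ge c_0\Big(n\Big(\frac R\varepsilon\Big)^{2/3}+\sqrt n\,\frac R\varepsilon+n\,\frac D\varepsilon\Big).$$
*If the algorithm is deterministic, then $N\ge c_0n(R+D)/\varepsilon$.*

*Proof* It suffices to obtain each term separately. In every construction $h_i$ is the identity. The dimension required by Lemma 4.1 is polynomial for the values of $N$ that we exclude.

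*(i) Instances built from gauges.* Take $\beta=R$ and $S=\mathbb B$. Given hidden sets $Q_1,\dots,Q_n$, put
$$f_i=\delta_{\{0\}},\qquad \Omega_i=\{-Re_0\},\qquad C_i=\{x:d_{K(Q_i)}(x)\le1\},\qquad \omega_i^0=(0,0,-Re_0).$$
Then $\gamma_{C_i}=d_{K(Q_i)}$, and the condition on decompositions in (A2) holds for every $D\ge0$. For $x\notin K$,
$$\operatorname{prox}_{\mu d_K}(x)=x+\min\{1,\mu/d_K(x)\}(P_K(x)-x),$$
and the value of $d_K$ there is $(d_K(x)-\mu)_+$. The projection of $(x,t)$ onto the epigraph is obtained from such a proximal point, with a parameter determined by $d_K(x)$ and $t$. Both kinds of calls therefore reduce to one projection onto $K(Q_i)$.

We use $m$ chains of length $k$ and height $\tau=R/\sqrt{mk}$. Then $\tau$ times the sum of all their vectors has norm $R$ and lies in every $Q_i$. Hence $v(P)=0$ and (A2) holds.

For $x\in\mathbb B$, $z\in Q_i$ and $t\ge0$,
$$\|x-z\|\le\|x-tz\|+R|1-t|\le\sqrt2\,\|x+Re_0-t(Re_0+z)\|.$$
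Thus $\mathcal T_i(x)\ge d_{Q_i}(x)/\sqrt2$. Each $\nu_j$ is $\sqrt2$-Lipschitz, and any sum of nonconsecutive $\nu_j$ is $\sqrt k$-Lipschitz. If $I_i$ is the set of links allocated to $Q_i$, it follows that for $x\in\mathbb B$,
$$F(x)\ge\frac{\nu_j(x)}2\quad(j\in I_i),\qquad F(x)\ge\frac1{\sqrt{2k}}\sum_{j\in I_i}\nu_j(x)_+. \tag{12}$$
Moreover, telescoping shows that
$$x_{(k)}\le\eta\quad\Longrightarrow\quad\sum_{j=1}^k\nu_j(x)\ge\tau/2. \tag{13}$$
Put $n'=\lfloor n/2\rfloor$, and form two groups of $n'$ sets, one for odd links and one for even links. If $n$ is odd, the remaining set receives no links.

*(ii) The term $n(R/\varepsilon)^{2/3}$.* Take $m=1$ and $k=\lfloor(R/(5\varepsilon))^{2/3}\rfloor$. Allocate each link independently to a uniformly random set of its group.

Let $N_j$ be the number of calls that the simulated run needs to move the counter from $j-1$ to $j$, with $N_j=\infty$ if this never happens. Until the set holding link $j$ is called during this period, the run does not depend on which set it is. Hence $\Pr(N_j\le n'/8)\le1/8$.

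Suppose that $N\le kn'/16$. The counter can then reach $k$ only if more than $k/2$ of the numbers $N_j$ are at most $n'/8$. By Markov's inequality, this has probability at most $1/4$. By Lemma 4.1, (12) and (13), with probability at least $0.74$ the output is infeasible or satisfies
$$F(\hat x)\ge\frac\tau{4k}=\frac R{4k^{3/2}}>\varepsilon.$$
Therefore $N>kn'/16$. In particular, $N$ is at least a constant multiple of $n$.

*(iii) The term $\sqrt nR/\varepsilon$.* Take $m=n'$ and $k=\lfloor R/(6\varepsilon\sqrt m)\rfloor$. If $k=0$, then $\sqrt nR/\varepsilon\le6n$ and (ii) suffices. Otherwise give each chain two sets of its own, holding its odd and its even links, respectively.

If $N<mk$, some counter stays below $k$. By Lemma 4.1, (12) and (13), with probability at least $0.99$ the output is infeasible or satisfies
$$F(\hat x)\ge\frac\tau{4\sqrt{2k}}=\frac R{4k\sqrt{2m}}>\varepsilon.$$
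Therefore $N\ge mk$.

*(iv) The term $nD/\varepsilon$.* Put $k=\lfloor D/(200\varepsilon)\rfloor$. By (ii) we may assume $k\ge1$. We now take $m=n-1$ chains and $\beta=\tau\sqrt k$. Let $Q_i^{\rm odd}$ and $Q_i^{\rm even}$ hold the odd and the even links of chain $i$.

Without the closing link, these two sets intersect. With it, they are still nonempty, as they contain $\tau e_1$ and $0$, respectively. In that case, adding the odd links at $z\in Q_i^{\rm odd}$ and the even links at $z'\in Q_i^{\rm even}$ gives
$$\tau/2\le\sum_{j=1}^k|\langle e_j,z-z'\rangle|\le\sqrt k\,\|z-z'\|.$$
So the distance between the sets is then at least $\beta/(2k)$. This distance is proportional to $\tau$ and does not depend on the choice of the vectors. Choose $\tau$ so that it equals $50\varepsilon$. Then $\beta\le100k\varepsilon\le D/2$.

Let $S=\mathbb R^d$, and let all gauges be the Euclidean norm. For $i<n$ put
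$$\Omega_i=Q_i^{\rm odd},\qquad L_i=-Q_i^{\rm even},\qquad f_i=\delta_{L_i},\qquad \omega_i^0=0,$$
so that $\mathcal T_i=d_{\Omega_i+L_i}$. The last target is the known point $50\varepsilon e_0$, with $f_n=\delta_{\{0\}}$ and $\omega_n^0=(0,0,50\varepsilon e_0)$. We compare two instances.

In the first, no chain has a closing link. Every $\Omega_i+L_i$ contains the origin and lies in $e_0^\perp$. Hence $25\varepsilon e_0$ is optimal, with value $25\varepsilon$. An $\varepsilon$-solution $x=te_0+x_\perp$, where $x_\perp\perp e_0$, satisfies $t\le26\varepsilon$ and
$$(50\varepsilon-t)^2+\|x_\perp\|^2\le(26\varepsilon)^2.$$
Consequently $\|x_\perp\|\le10\varepsilon$.

In the second, one uniformly random chain $I$ has its closing link. The point $z^*$ of $\Omega_I+L_I$ nearest to the origin has norm $50\varepsilon$. The midpoint of $z^*$ and $50\varepsilon e_0$ is at distance $25\sqrt2\,\varepsilon$ from these two points and from the origin. It is optimal, because $d_{\Omega_I+L_I}(50\varepsilon e_0)=50\sqrt2\,\varepsilon$. Every $x$ with $\|x_\perp\|\le10\varepsilon$ has
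$$\mathcal T_I(x)\ge40\varepsilon>(25\sqrt2+1)\varepsilon.$$
Thus both instances satisfy (A1) and (A2), and they have no common $\varepsilon$-solution.

Use the same vectors and the same random seed for both instances. The simulated runs coincide unless the counter of chain $I$ reaches $k$ in the first run. That run is independent of $I$, and at most $N/k$ of its counters reach $k$. If $N\le(n-1)k/10$, Lemma 4.1 shows that the two real outputs coincide with probability at least $0.88$. But both outputs are correct with probability at least $1/3$, which is a contradiction. Therefore $N>(n-1)k/10$.

*(v) The deterministic term $nR/\varepsilon$.* By (iii) we may assume $n\ge4$. Use the instances of (i) with $m=1$ and $k=\lfloor R/(12\varepsilon)\rfloor$, and construct the chain during the run.

In phase $j$, answer each call using only the links with indices below $j$. End the phase once $\lfloor n'/2\rfloor$ distinct sets of the group with the parity of $j$ have been called during it. Allocate link $j$ to all the other sets of that group. Then choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all witnesses so far.

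If $N<k\lfloor n'/2\rfloor$, the algorithm stops before phase $k$ ends. Close the remaining phases by the same rule, choosing the new vectors orthogonal to the output as well. This is possible when $d>N+k+2$. A set called in phase $j$ does not hold link $j$, and the witness is orthogonal to $e_j,\dots,e_k$. All answers are therefore correct for the completed instance.

We have $\hat x_{(k)}=0$, and each link belongs to at least $n'/2$ of the $2n'$ sets. By (13), some $i$ satisfies $\sum_{j\in I_i}\nu_j(\hat x)_+\ge\tau/8$. If $\hat x$ is feasible, (12) now gives $F(\hat x)\ge R/(8\sqrt2k)>\varepsilon$. Hence $N\ge k\lfloor n'/2\rfloor$. Together with (iv), this proves the deterministic bound. □

**Remark 4.1** If the algorithm of Theorem 3.3(a) is stopped after three times the bound on its expected cost, it succeeds with probability at least $2/3$. Theorems 3.3 and 4.1 therefore match in the same model, up to the factor $\mathcal L$.

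**Remark 4.2** For $D\ge200\varepsilon$, part (iv) concerns only the unconstrained problem of finding the smallest Euclidean ball that meets $n$ Minkowski sums of two convex sets. Its two instances also have values at $25\varepsilon e_0$ that differ by at least $25\varepsilon$. So evaluating $F$ to accuracy $\varepsilon$ at one given point already requires $\Omega(nD/\varepsilon)$ calls.

## 5 Conclusions

Under (A1) and (A2), for $\varepsilon\le R/40$ and in high dimension, we have determined the randomized and the deterministic proximal complexity of the location problems of [11], up to the square of a logarithm. Separate access to the terms of the minimal time functions adds the cost $nD/\varepsilon$ of one objective evaluation. For $D\le(R^2\varepsilon)^{1/3}$, splitting does not change the order of the randomized complexity. For $D\ge R$, its cost dominates, and a deterministic method is optimal up to logarithms even among randomized ones.

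These are worst-case results about oracle calls, and we have not tested the method numerically. Open questions include the exact logarithmic factors, the complexity in low dimension, and whether $nD$ can be replaced by the sum of the individual radii when the targets have very different sizes.

## References

1. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. **18**(221), 1–51 (2018)
2. An, N.T., Giles, D., Nam, N.M., Rector, R.B.: The log-exponential smoothing technique and Nesterov's accelerated gradient method for generalized Sylvester problems. J. Optim. Theory Appl. **168**(2), 559–583 (2016)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. Boţ, R.I., Hendrich, C.: A Douglas–Rachford type primal-dual method for solving inclusions with mixtures of composite and parallel-sum type monotone operators. SIAM J. Optim. **23**(4), 2541–2565 (2013)
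5. Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford, A.: Optimal and adaptive Monteiro–Svaiter acceleration. In: Advances in Neural Information Processing Systems (2022)
6. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. In: Advances in Neural Information Processing Systems (2020)
7. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021). arXiv:2105.01778
8. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. In: ACM–SIAM Symposium on Discrete Algorithms (2024). arXiv:2311.10886
9. Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In: Innovations in Theoretical Computer Science (2021)
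10. Combettes, P.L., Pesquet, J.-C.: Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators. Set-Valued Var. Anal. **20**(2), 307–330 (2012)
11. Grad, S.-M., Wilfer, O.: A proximal method for solving nonlinear minmax location problems with perturbed minimal time functions via conjugate duality. J. Glob. Optim. **74**, 121–160 (2019)
12. Jambulapati, A., Tian, K.: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. In: Advances in Neural Information Processing Systems (2023)
13. Nam, N.M., An, N.T., Salinas, J.: Applications of convex analysis to the smallest intersecting ball problem. J. Convex Anal. **19**(2), 497–518 (2012)
14. Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: ACM Symposium on Theory of Computing (2017)
15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
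16. Zheng, J., Tan, T.-S.: Approximation algorithms for smallest intersecting balls. arXiv:2406.11369 (2024)
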